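# Nonnegative Low-rank $K$-means Clustering Has No Spurious Stable Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonnegative low-rank (NLR) algorithm of Zhuang, Chen, Yang and Zhang applies an augmented Lagrangian method to a nonconvex factorization of the $K$-means semidefinite program (SDP). In experiments it matches the SDP from random starting points, but its theory requires a start near the truth and a separation above the exact recovery threshold. We give guarantees that require neither. The main finding is that a small penalty parameter destabilizes every bad solution. On any dataset, each second-order stable fixed point of the unmodified rank-$r$ algorithm is an $O(r^2)$-approximation to $K$-means, up to a term proportional to the penalty. For Gaussian mixtures with a fixed or slowly growing number of clusters, each such point attains the minimax mis-clustering exponent, and above the sharp threshold it is exactly the true clustering. This holds at every rank $r\ge K$, in every dimension, and with unequal cluster sizes. We also prove local linear convergence below the threshold, and show that with a column recycling step the algorithm reaches the optimal accuracy from every initialization at constant rank.

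## 1 Introduction

The standard way to divide points $X_1,\dots,X_n\in\mathbb R^p$ into $K$ groups is to minimize the $K$-means cost, whose optimal value is
$$\mathrm{OPT}=\min_{c_1,\dots,c_K}\sum_{i=1}^n\min_{k}\|X_i-c_k\|^2 .$$
The problem is NP-hard (Aloise et al., 2009). It has bad local minima even for widely separated clusters, because one center can serve several clusters while several centers share another (Qian et al., 2022). The SDP relaxation of Peng and Wei (2007) has no such traps and is statistically optimal for Gaussian mixtures, but it has $n^2$ variables.

The NLR algorithm of Zhuang et al. (2024) replaces the SDP variable by $UU^T$, where $U\ge0$ is $n\times r$. It has since been run on more than $10^8$ points, and in simulations it recovers the clusters far more reliably than Lloyd's algorithm (Xu et al., 2026). The existing theory does not explain this. Zhuang et al. prove convergence near the true primal-dual solution in the exact recovery regime, and they leave weaker separation open. Xu et al. (2025) adopt benign nonconvexity as an assumption, and they question whether NLR admits any global guarantee.

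The constrained problem itself gives no reason for optimism. When $r=K$, its feasible set consists of all partitions, and every one of them is an isolated local minimizer.

**Our contributions.** We show that the augmented Lagrangian selects among these solutions. Classical theory takes the penalty $\beta$ large, so that constrained local minimizers survive as minimizers of the primal subproblem. For $K$-means there is a wide range of $\beta$ in which only statistically optimal solutions survive.

1. On every dataset, every stable fixed point of NLR has cost $O(r^2\,\mathrm{OPT}+rK\beta n)$ (Theorem 1).
2. For Gaussian mixtures and small $\beta$, every stable fixed point attains the minimax error exponent. Above the exact recovery threshold, the stable fixed points are precisely the factorizations of the true membership matrix (Theorem 2).
3. At $r=K$, NLR converges locally at a linear rate to an optimal $K$-means partition, also below the threshold (Theorem 3).
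4. With a step that recycles the lightest column, NLR at constant rank reaches the minimax exponent from every initialization. Above the threshold it converges to the truth (Theorem 4).

The first three results concern the original algorithm. Some modification is unavoidable in the fourth, because the original algorithm can stall at an infeasible point.

**Organization.** Section 2 reviews NLR and earlier guarantees. Section 3 defines stable fixed points and the recycling step. Section 4 states the theorems, and Section 5 gives two examples that delimit them. Complete proofs are in the Supplementary Material.

## 2 Background on NLR and Related Guarantees

Let $2\le K<n$, $X=(X_1,\dots,X_n)$ and $A=-X^TX$. A partition $G_1,\dots,G_K$ with sizes $n_k$ has membership matrix $\sum_k n_k^{-1}\mathbf 1_{G_k}\mathbf 1_{G_k}^T$. The SDP minimizes $\langle A,Z\rangle$ subject to $Z\succeq0$, $Z\ge0$, $\operatorname{tr}Z=K$ and $Z\mathbf 1=\mathbf 1$. Its nonnegative Burer–Monteiro restriction (Kulis et al., 2007; Zhuang et al., 2024) is
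$$\min_{U\in\Omega}\{\langle A,UU^T\rangle: g(U)=0\},$$
where
$$\Omega=\{U\in\mathbb R^{n\times r}:U\ge0,\ \|U\|_F^2=K\},\qquad g(U)=UU^T\mathbf 1-\mathbf 1 .$$
NLR works with the augmented Lagrangian
$$\mathcal L_\beta(U,y)=\langle A,UU^T\rangle+\langle y,g(U)\rangle+\tfrac\beta2\|g(U)\|^2 .$$
Its primal step runs projected gradient descent on $\mathcal L_\beta(\cdot,y_{t-1})$ over $\Omega$, from $U_{t-1}$ until convergence, and calls the limit $U_t$. Its dual step sets $y_t=y_{t-1}+\beta g(U_t)$. Zhuang et al. add a multiple of $\|U\|_F^2$ to $\mathcal L_\beta$, which only rescales the step size. To obtain labels, one clusters the rows of the top $K$ eigenvectors of $UU^T$ with a constant-factor $K$-means solver.

In the Gaussian mixture model (GMM), the points are independent with $X_i\sim N(\mu_k,\sigma^2I_p)$ for $i\in G_k$. We write $Z^*$ for the true membership matrix and put
$$\Theta_{kl}=\|\mu_k-\mu_l\|,\qquad \Theta=\min_{k\ne l}\Theta_{kl},\qquad m=\min_{k\ne l}\frac{2n_kn_l}{n_k+n_l},\qquad \kappa=\frac nm .$$
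Then $n_k\ge m/2$ and $\kappa\ge K$, with $\kappa=K$ for equal sizes. The signal-to-noise ratio is
$$s=\min_{k\ne l}s_{kl},\qquad s_{kl}^2=\frac{\Theta_{kl}^4}{4\sigma^2\big(\Theta_{kl}^2+\sigma^2p\,(n_k^{-1}+n_l^{-1})\big)} .$$
For equal sizes, $s^2=2\log n$ is the sharp exact recovery threshold
$$\overline\Theta^2=4\sigma^2\Big(1+\sqrt{1+Kp/(n\log n)}\Big)\log n,$$
which the SDP attains (X. Chen and Yang, 2021).

Below the threshold, Fei and Chen (2018) and Giraud and Verzelen (2019) proved exponential error bounds for the SDP. The minimax error is $\exp(-(1+o(1))s^2/2)$. This was shown by Lu and Zhou (2016) in low dimension, by Ndaoud (2022) for two symmetric clusters, and by J. Chen and Yang (2026) for general $K$ and comparable sizes. The last paper proves that the SDP optimum attains this rate when $\kappa=o(s^2)$ and $\max_{k,l}\Theta_{kl}=O(\Theta)$.

These results concern global optima or carefully initialized methods. General augmented Lagrangian theory gives only stationarity (Sahin et al., 2019). For general SDPs, the factorized augmented Lagrangian can have feasible spurious local minimizers (Ding et al., 2025). Nonnegativity constraints can also create spurious minima in otherwise benign problems (Zhang, 2025).

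## 3 Our Approach: Stable Fixed Points and Column Recycling

Write $Z=UU^T$, $y^+=y+\beta g(U)$ and $\operatorname{sym}(y)=(y\mathbf 1^T+\mathbf 1y^T)/2$. A point $U\in\Omega$ is *stationary* for $\mathcal L_\beta(\cdot,y)$ if, for some $\lambda\in\mathbb R$, the slack matrix $S=A+\lambda I+\operatorname{sym}(y^+)$ satisfies
$$SU\ge0,\qquad \langle S,Z\rangle=0. \tag{1}$$
In that case $SU$ vanishes on the support of $U$. Moreover, for every $U'\in\Omega$ with $Z'=U'U'^T$,
$$\mathcal L_\beta(U',y)-\mathcal L_\beta(U,y)=\langle S,Z'\rangle+\tfrac\beta2\|(Z'-Z)\mathbf 1\|^2. \tag{2}$$
A stationary point is a *second-order point* if
$$2\langle S,\Delta\Delta^T\rangle+\beta\|(\Delta U^T+U\Delta^T)\mathbf 1\|^2\ge0 \tag{3}$$
for every $\Delta$ that is orthogonal to $U$ and vanishes wherever $U$ does. Every local minimizer is a second-order point. Condition (3) is an eigenvalue condition and involves no copositivity test.

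**Definition.** A point $U\in\Omega$ is a *stable fixed point* if $g(U)=0$ and $U$ is a second-order point of $\mathcal L_\beta(\cdot,y)$ for some $y$.

These are the points near which NLR can stop, provided its primal steps return second-order points.

**Proposition 1 (Limits of the algorithm).** *Fix $\beta$. Let $U_t$ be second-order points of $\mathcal L_\beta(\cdot,y_{t-1})$ for an arbitrary, possibly unbounded, sequence of multipliers. If $g(U_t)\to0$, then every accumulation point of $(U_t)$ is a stable fixed point.*

The only consequence of (3) that our error bounds use is the following. At a stable fixed point,
$$\|Xd\|^2\le(\lambda+\beta n)\|d\|^2\quad\text{for every $d\perp\mathbf 1$ supported within the support of one column.} \tag{4}$$
Thus no column can cover a set of points whose scatter matrix has an eigenvalue above $\lambda+\beta n$. This resembles the splitting criterion of deterministic annealing (Rose, 1998).

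To force convergence, we test the slack matrix explicitly. The step below combines the escape step of low-rank SDP solvers (Burer and Monteiro, 2003; Journée et al., 2010) with the idea of split-and-merge heuristics (Ueda et al., 2000). It replaces the allowance $\beta n$ in (4) by $\beta nK/r$, so a larger rank compensates for a larger penalty.

> **Algorithm 1 (NLR with column recycling).** Start from any $U_0\in\Omega$ and $y_0=0$. Put $\gamma=\beta nK/r$. For $t=1,2,\dots$:
>
> 1. *(Primal descent.)* From the current $U$, descend on $\mathcal L_\beta(\cdot,y_{t-1})$ to a stationary point, with slack matrix $S$.
> 2. *(Candidates.)* For each nonzero column $u$, normalized to unit length, let $\mathcal C=\{i:u_i\ge r^{-1/4}n^{-1/2}\}$. If $|\mathcal C|\ge2$, let $d$ maximize $\|Xd\|$ among unit vectors supported on $\mathcal C$ and orthogonal to $\mathbf 1$. With $P=\{i:d_i>0\}$, form
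> $$f=\mathbf 1_P-\tfrac{|P|}{|\mathcal C|}\mathbf 1_{\mathcal C},\qquad v=u+r^{-1/4}n^{-1/2}f\ \ge 0 .$$
> The candidates are these vectors $v$, the vector $\mathbf 1$, and the coordinate vectors $e_1,\dots,e_n$.
> 3. *(Recycling.)* If some candidate has $v^TSv<-\gamma\|v\|^2$, replace a column of least norm by $\sqrt{K/r}\,v/\|v\|$. Rescale the other columns by a common factor to return to $\Omega$, and go to Step 1.
> 4. *(Dual ascent.)* Otherwise set $U_t=U$ and $y_t=y_{t-1}+\beta g(U_t)$.

Step 1 may use any method that does not increase $\mathcal L_\beta$ and ends at a stationary point. Projected gradient descent with a small step size converges to such a point (Attouch et al., 2013). Like Zhuang et al., we treat this inner loop as exact.

## 4 Theoretical Analysis

Our first result needs no statistical model. Each nonzero column $u_j$ of $U$ defines a center $c_j=Xu_j/(\mathbf 1^Tu_j)$.

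**Theorem 1 (Approximation on every dataset).** *There is a universal constant $C$ such that, for all data and all $r\ge K$, every stable fixed point satisfies*
$$\sum_{i=1}^n\min_j\|X_i-c_j\|^2\ \le\ \|X\|_F^2+\langle A,UU^T\rangle\ \le\ C\big(r^2\,\mathrm{OPT}+rK\beta n\big).$$

The remaining results concern the GMM. Fix $\epsilon\in(0,1)$. The constants $C_\epsilon$ (large) and $c_\epsilon$ (small) depend only on $\epsilon$.

**Assumption A (Weak separation).** $s\ge C_\epsilon\kappa^5$.

For bounded $\kappa$, this asks only for a large constant signal-to-noise ratio.

**Theorem 2 (Every stable fixed point is statistically optimal).** *Under Assumption A there is an event $\mathcal G$, of probability at least $1-4e^{-n}-e^{-\epsilon s^2/10}$, on which the following holds simultaneously for all $r\ge K$ and all $0<\beta\le c_\epsilon\Theta^2/\kappa^3$.*

*(a) Every stable fixed point satisfies*
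$$\|UU^T-Z^*\|_F^2\le e^{-(1-\epsilon)s^2/2},$$
*and its rounding mis-clusters at most a fraction $e^{-(1-\epsilon)s^2/2}$ of the points.*

*(b) If $(1-\epsilon)s^2\ge2\log n$, then $U\in\Omega$ is a stable fixed point if and only if $UU^T=Z^*$.*

Stable fixed points also exist below the threshold, and at $r=K$ the optimal one attracts the iteration.

**Theorem 3 (Local linear convergence under weak separation).** *Suppose Assumption A and the event $\mathcal G$ hold. Let $r=K$ and $\beta\ge C\kappa\Theta^2/s$, where $C$ is universal. Let $\hat U$ be the normalized indicator matrix of an optimal $K$-means partition. Then $\hat U$ is a stable fixed point for some multiplier $\hat y$. For every sufficiently small step size and every $(U_0,y_0)$ close enough to $(\hat U,\hat y)$, each primal loop of NLR converges linearly, and $U_t\to\hat U$ linearly.*

Appending zero columns to $\hat U$ gives a stable fixed point at every rank. For large $C_\epsilon$, the penalty ranges of Theorems 2 and 3 overlap.

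**Theorem 4 (Convergence from every initialization).** *Suppose $\kappa\le R$ and $\max_k\|\mu_k\|\le R\Theta$. There is a number $b_0(\epsilon,R)$, and for each $b\ge b_0$ a number $N(\epsilon,R,b)$, with the following property. If $\beta=b\Theta^2$ and $\min\{r,s,n\}\ge N$, then on $\mathcal G$ every run of Algorithm 1 satisfies*
$$\sum_{t=1}^T\|U_tU_t^T-Z^*\|_F^2\le1\qquad\text{for all }T\le e^{(1-\epsilon)s^2/2},$$
*and recycles $O(r^2)$ times in each of these iterations. If $(1-\epsilon)s^2\ge2\log n$, the bound holds for $T=\infty$, so $U_tU_t^T\to Z^*$.*

In particular, the average of the first $T$ matrices $U_tU_t^T$ has squared error at most $1/T$, until it reaches the minimax exponent.

**Proof sketches.** At a fixed point, the excess cost over $Z^*$ equals $-\langle S,Z^*\rangle$. Stationarity bounds this quantity by the distance from each true cluster to its nearest column, and the multiplier $y$ cancels from the bound. By (4), these distances total at most about $(\lambda+\beta n)\delta$, where $\delta$ measures how much the columns vary inside the true clusters.

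The difficulty is that $\lambda$ is not controlled. However, testing (1) against the cluster averages of $U$ bounds the product $\lambda\delta$ by noise terms. In words, a small $\lambda$ forbids merging clusters, a large $\lambda$ forbids splitting them, and the constraints make the amounts of merging and splitting equal. This gives Theorem 1 and a coarse error bound.

Once the error is small, the distance to the nearest column is quadratic in it, up to noise terms, whereas the excess cost is linear in it. Comparing the two gives the sharp exponent. The same comparison at infeasible points gives Theorem 4.

**Implications of the theorems.** Take equal cluster sizes, $K=o((\log n)^{1/10})$ and $\Theta\ge(1+\alpha)\overline\Theta$ for a fixed $\alpha>0$. Suppose the primal steps return second-order points. By Proposition 1 and Theorem 2, with high probability every run of the original algorithm whose residual tends to zero satisfies $U_tU_t^T\to Z^*$, wherever it started. A failure is therefore always visible in the residual. The required scale $\beta\lesssim\Theta^2/K^3$ is the one that Zhuang et al. use in their local analysis. Theorem 2 places no bound on $p$, on $r$ or on $\max_{k,l}\Theta_{kl}/\Theta$.

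## 5 Two Examples

**A large penalty creates spurious fixed points.** Let $K=r=3$ and $p=1$, with equal sizes and means $0,\Theta,10\Theta$. Above the threshold, with high probability every point lies within $\Theta$ of its mean. Form a partition from $G_1\cup G_2$ and an optimal split of $G_3$ into two cells. Each point is closest to its own centroid, and each cell has variance at most $9\Theta^2/4$. By Lemma 4 below, with $\lambda_0=\lambda=0$, this partition is a stable fixed point whenever $\beta\ge5\Theta^2$. It mis-clusters at least a third of the points.

Hence, for fixed $\kappa$, the bound on $\beta$ in Theorem 2 has the right order. Letting $\sigma\to0$ shows that Theorem 1 needs a term proportional to $\beta n$.

**The original algorithm can stall.** Let $K\ge3$ and $\beta(K-2)>2\max_{i\ne1}\langle X_i,X_1\rangle$. Start from $y_0=0$ and a matrix $U_0$ whose only nonzero row is the first. As long as the iterate stays at $U_0$, we have $y_t=t\beta(Ke_1-\mathbf 1)$. Choose $\lambda$ so that $S_{11}=0$. Then
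$$S_{i1}=t\beta(K-2)/2-\langle X_i,X_1\rangle>0\qquad(i\ne1).$$
If the first row is strictly positive, (2) shows that $U_0$ is a local minimizer of every primal subproblem. Local descent therefore never moves, and the residual never decreases.

# Supplementary Material

## A Proofs of the main results

We fix notation in A.1 and state the lemmas in A.2 and A.3. The main results are proved in A.4–A.6, and the lemmas in A.7.

### A.1 Notations

Fix a reference partition $G_1,\dots,G_K$ with membership matrix $Z^*$, and vectors $\mu_1,\dots,\mu_K$. Let $M$ be the $p\times n$ matrix whose $i$-th column is $\mu_k$ for $i\in G_k$. Put $\pi_k=\mathbf 1_{G_k}/n_k$ and $Q=I-Z^*$. Then $Q$ is a projector, $MQ=0$ and $Q\mathbf 1=0$.

Let $H=X^TX-\lambda_0I$, where $\lambda_0=p\sigma^2$ for Theorems 2–4 and $\lambda_0=0$ otherwise. Absorbing $\lambda_0$ into $\lambda$, we write
$$S=\lambda I-H+\operatorname{sym}(y^+).$$
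Throughout, $\nu\ge0$ is a number such that
$$\tfrac12\|Md\|^2-\nu\|d\|^2\le d^THd\le2\|Md\|^2+\nu\|d\|^2\qquad\text{for all }d\in\mathbb R^n. \tag{5}$$
In particular, $H+\nu I\succeq0$ and $\|QHQ\|\le\nu$.

For $U\in\Omega$, let $g=g(U)$ and $Z_{[kl]}=\mathbf 1_{G_k}^TZ\mathbf 1_{G_l}$. Define
$$\delta=\operatorname{tr}(QZ),\qquad \Gamma=\sum_{k\ne l}\frac{Z_{[kl]}}{n_k},\qquad D=\frac12\sum_{k\ne l}\Theta_{kl}^2Z_{[kl]},\qquad \mathcal E=D+m\Theta^2\delta ,$$
with sums over ordered pairs. Thus $\delta$ measures splitting, while $\Gamma$ and $D$ measure merging. Symmetry of $Z$ and $\operatorname{tr}Z=K$ give
$$\Gamma\le\frac1m\sum_{k\ne l}Z_{[kl]},\qquad m\Theta^2\Gamma\le2D,\qquad \delta=\Gamma-\sum_k\pi_k^Tg. \tag{6}$$
We call $U$ feasible if $g=0$. In that case $0\preceq Z\preceq I$, so
$$\delta=\Gamma\le K,\qquad \|Z-Z^*\|_F^2\le2K-2\operatorname{tr}(ZZ^*)=2\delta. \tag{7}$$
The excess cost of $Z$ over $Z^*$ is $\operatorname{gap}=\langle H,Z^*-Z\rangle$.

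The index $j$ runs over the nonzero columns $u_j$. Put
$$q_j=\frac{u_j}{\mathbf 1^Tu_j},\qquad w_j=(\mathbf 1^Tu_j)^2,\qquad a_{jk}=\mathbf 1_{G_k}^Tq_j .$$
Each $q_j$ is a probability vector, $Z\mathbf 1=\sum_jw_jq_j$, and $Z_{[kl]}=\sum_jw_ja_{jk}a_{jl}$.

Finally, for $i\in G_k$ put
$$h_{kl}=(\pi_k-\pi_l)^TH(\pi_k-\pi_l),\qquad \xi_{il}=\big(QH(\pi_l-\pi_k)\big)_i=\langle X_i-\bar X_k,\bar X_l-\bar X_k\rangle,$$
$$y_i^\circ=2(H\pi_k)_i-\pi_k^TH\pi_k,\qquad z_{il}=(Z\mathbf 1_{G_l})_i,$$
where $\bar X_k=X\pi_k$. Let $W=\sum_{i,l}z_{il}\xi_{il}$ and $S^\circ=-H+\operatorname{sym}(y^\circ)$. Unless stated otherwise, $C$ denotes a universal constant that may change from line to line.

### A.2 Deterministic properties

**Lemma 1 (First-order comparisons).** *Let $U$ be stationary, and let $\bar\nu\ge\max\{0,\nu-\lambda\}$.*

*(a)* $\displaystyle-\langle S,Z^*\rangle\le\sum_kn_k\min_j\big\{2\|Mq_j-\mu_k\|^2+\bar\nu\|q_j-\pi_k\|^2\big\}$.

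*(b)* $\lambda\delta\le\operatorname{tr}(QHZ)-\tfrac12\langle Qy^+,g\rangle$.

*(c) If $\pi_k^Tg\ge-\frac12$ for all $k$, then $-\langle S,Z^*\rangle\le256\,\Gamma D+8\bar\nu(\delta+\Gamma)$.*

**Lemma 2 (Expansion at the reference partition).** *For $i\in G_k$ and $i'\in G_l$,*
$$S^\circ_{ii'}=\tfrac12h_{kl}-\xi_{il}-\xi_{i'k}-(QHQ)_{ii'}.$$
*For all $k,l$,*
$$\sum_{i\in G_k}\xi_{il}^2\le4\nu\big(\Theta_{kl}^2+\nu(n_k^{-1}+n_l^{-1})\big).$$
*If $U$ is feasible, then*
$$\operatorname{gap}\ge\tfrac12D-2\nu\delta-2|W|,\qquad \operatorname{tr}(QHZ)\le\nu\delta+|W|,\qquad W^2\le8K^2\nu(D+\nu K).$$

**Lemma 3 (Coarse bound at stable fixed points).** *Let $U$ be a stable fixed point, and let $\nu_1\ge0$ satisfy $W^2\le\nu_1(D+\nu K)$. Put $\rho=\min\{r,\kappa\}$. Then (4) holds, $\lambda\ge-\nu-\beta n$, and*
$$\max\{D,\operatorname{gap}\}\le C\big(\rho^2\nu_1+\rho K(\nu+\beta n)\big).$$

**Lemma 4 (Partitions as fixed points).** *Let $\hat G_1,\dots,\hat G_K$ be a partition with sizes $\hat n_a$. Put $\hat\pi_a=\mathbf 1_{\hat G_a}/\hat n_a$, and let $\hat U$ have columns $\sqrt{\hat n_a}\,\hat\pi_a$. For $\lambda\in\mathbb R$, write $|x|_\lambda^2=x^T(H-\lambda I)x$ and take the multiplier*
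$$\hat y_i=2\big((H-\lambda I)\hat\pi_a\big)_i-|\hat\pi_a|_\lambda^2\qquad(i\in\hat G_a).$$
*Then, for $i\in\hat G_a$,*
$$2(S\hat\pi_b)_i=|e_i-\hat\pi_b|_\lambda^2-|e_i-\hat\pi_a|_\lambda^2 .$$
*If $\Delta$ has columns $d_a$ supported on $\hat G_a$, and $J\Delta=(\Delta\hat U^T+\hat U\Delta^T)\mathbf 1$, then*
$$\langle S,\Delta\Delta^T\rangle=-\sum_a|d_a-(\mathbf 1^Td_a)\hat\pi_a|_\lambda^2,\qquad \|J\Delta\|^2\ge\sum_a\hat n_a\|d_a\|^2 .$$

**Lemma 5 (Rounding).** *A partition with membership matrix $\hat Z$ has $\Gamma(\hat Z)=\frac12\|\hat Z-Z^*\|_F^2$. If $n\Gamma(\hat Z)<m/2$, it mis-clusters at most $n\Gamma(\hat Z)$ points. If it is obtained by rounding a symmetric matrix $Z$, then $\|\hat Z-Z^*\|_F\le C\|Z-Z^*\|_F$.*

### A.3 Properties under the Gaussian mixture model

Here the reference partition and the $\mu_k$ are the true ones. Set
$$\eta=\epsilon/10,\qquad\theta=\eta^2/32,\qquad\omega=e^{-(1-9\eta)s^2/2},\qquad \nu=C_0n\Theta^2/s,$$
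where $C_0$ is a large universal constant. Under Assumption A, enlarging $C_\epsilon$ makes $s$ as large as we wish and makes $\kappa^4\nu/(m\Theta^2)=C_0\kappa^5/s$ as small as we wish.

The next lemma constructs a dual certificate whose duality gap $F$ may be positive. Its rank-one blocks follow Iguchi et al. (2015) and X. Chen and Yang (2021). J. Chen and Yang (2026) also use a certificate with a positive gap, to analyze the SDP optimum.

**Lemma 6 (Approximate dual certificate).** *Under Assumption A there is an event $\mathcal G$, of probability at least $1-4e^{-n}-e^{-\eta s^2}$, on which (5) holds and some matrix $S^*=\lambda^*I-H+\operatorname{sym}(y^*)$ satisfies*
$$\langle S^*,UU^T\rangle\ge2\theta\,\mathcal E\qquad\text{for all $r$ and all }U\in\Omega,$$
$$0\le F:=\langle S^*,Z^*\rangle\le n\Theta^2\omega,\qquad\|y^*-y^\circ\|\le2\sqrt n\,\Theta^2 .$$
*If $(1-\epsilon)s^2\ge2\log n$, then $F=0$ on $\mathcal G$.*

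**Proposition 2 (Basic inequality at stationary points).** *Let $c_1=\theta/288$. On $\mathcal G$, every stationary point with*
$$\Gamma\le c_1,\qquad \lambda\ge-c_1m\Theta^2,\qquad \min_k\pi_k^Tg\ge-\tfrac12$$
*satisfies*
$$\theta\,\mathcal E+\langle y^+-y^*,g\rangle\le F. \tag{8}$$

*Proof.* We may assume $\nu\le c_1m\Theta^2$. Apply Lemma 1(c) with $\bar\nu=2c_1m\Theta^2$. By (6),
$$-\langle S,Z^*\rangle\le256c_1D+16c_1(m\Theta^2\delta+2D)\le\theta\mathcal E .$$
Since $\operatorname{tr}Z=\operatorname{tr}Z^*$ and $\langle S,Z\rangle=0$,
$$-\langle y^+-y^*,g\rangle=\langle S-S^*,Z^*-Z\rangle=\langle S,Z^*\rangle+\langle S^*,Z\rangle-F\ge\theta\mathcal E-F.\qquad\blacksquare$$

### A.4 Proofs of Proposition 1 and Theorems 1 and 2

**Proof of Proposition 1.** Pass to a subsequence with $U_t\to U$, and let $(\lambda_t,y_t^+)$ be the multipliers in (1). Suppose they have a bounded subsequence. Then (1) passes to the limit. So does (3), because a direction admissible at $U$ becomes admissible at $U_t$, for large $t$, after subtracting a vanishing multiple of $U_t$. Hence $U$ is a stable fixed point.

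Otherwise, divide (1) and (3) by $\|(\lambda_t,y_t^+)\|$ and take a limit. This makes $U$ a stable fixed point for $X=0$ and $\beta=0$, with multipliers $(\lambda,y)\ne0$. Take $M=0$ and $\nu=0$, and choose a reference partition with $Z^*\ne Z$. Then $\delta>0$ by (7). Lemma 3 gives $\lambda\ge0$ and Lemma 1(b) gives $\lambda\delta\le0$, so $\lambda=0$.

Now $0=q_j^TSq_j=y^Tq_j$, and therefore $Sq_j=y/2$. This vector vanishes on the support of $q_j$, and by feasibility these supports cover all indices. So $y=0$, a contradiction. $\blacksquare$

**Proof of Theorem 1.** Take an optimal partition as the reference, with $\mu_k=\bar X_k$. Since $\|X-M\|_F^2=\mathrm{OPT}$, condition (5) holds with $\nu=2\,\mathrm{OPT}$. Since $\sum_lz_{il}=1$, Cauchy–Schwarz gives $W^2\le2D\cdot\mathrm{OPT}$. Lemma 3 with $\nu_1=2\,\mathrm{OPT}$ yields
$$\operatorname{gap}\le C(r^2\,\mathrm{OPT}+rK\beta n).$$
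Finally, $\sum_jw_jq_j=\mathbf 1$ and $c_j=Xq_j$, so
$$\sum_i\min_j\|X_i-c_j\|^2\le\sum_{i,j}w_j(q_j)_i\|X_i-c_j\|^2=\|X\|_F^2+\langle A,Z\rangle=\mathrm{OPT}+\operatorname{gap}.\qquad\blacksquare$$

**Proof of Theorem 2.** Work on $\mathcal G$, and let $U$ be a stable fixed point. By Lemma 2, we can apply Lemma 3 with $\nu_1=8K^2\nu$. With (6), this gives
$$\Gamma\le\frac{C(\kappa^4\nu+\kappa^2\beta n)}{m\Theta^2}\le C\Big(\frac{\kappa^5}{s}+\frac{\kappa^3\beta}{\Theta^2}\Big)\le c_1,\qquad \lambda\ge-\nu-\beta n\ge-c_1m\Theta^2,$$
for suitable $C_\epsilon$ and $c_\epsilon$. Proposition 2 now gives $\mathcal E\le F/\theta$. By (7),
$$\|Z-Z^*\|_F^2\le\frac{2F}{\theta m\Theta^2}\le\frac{2\kappa\omega}{\theta}.$$
We have $\omega=e^{-\eta s^2/2}e^{-(1-\epsilon)s^2/2}$ and $\kappa\le s$. For large $s$, the first factor absorbs $2\kappa/\theta$ and the constant of Lemma 5, and it ensures that the rounded partition has $n\Gamma(\hat Z)<m/2$. This proves (a).

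In case (b), $F=0$, so $Z=Z^*$. Conversely, suppose $UU^T=Z^*$. For every $U'\in\Omega$,
$$\mathcal L_\beta(U',y^*)-\mathcal L_\beta(U,y^*)=\langle S^*,Z'\rangle+\tfrac\beta2\|g(U')\|^2\ge0 .$$
Thus $U$ minimizes $\mathcal L_\beta(\cdot,y^*)$ and is a stable fixed point. $\blacksquare$

### A.5 Proof of Theorem 3

Let $\hat Z=\hat U\hat U^T$. Optimality gives $\langle S^*,\hat Z\rangle\le\langle S^*,Z^*\rangle=F$, so $\mathcal E(\hat Z)\le F/(2\theta)$. For large $s$, this implies $D(\hat Z)\le\nu$ and $n\Gamma(\hat Z)\le m/4$. By Lemma 5, every cell has $\hat n_a\ge m/4$. We apply Lemma 4 with $\lambda=-2\nu$, for which $|\cdot|_\lambda$ is a Euclidean norm.

*Strict complementarity.* On partitions into $K$ nonempty cells, the $K$-means cost of $e_1,\dots,e_n$ in the norm $|\cdot|_\lambda$ differs from the original cost by a constant. Let $i\in\hat G_a$ and $b\ne a$. If $\hat n_a\ge2$, moving $i$ to cell $b$ cannot lower the cost. By the formula for a single move (Hartigan, 1975),
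$$\frac{\hat n_b}{\hat n_b+1}|e_i-\hat\pi_b|_\lambda^2\ge\frac{\hat n_a}{\hat n_a-1}|e_i-\hat\pi_a|_\lambda^2>0 .$$
Hence $(S\hat\pi_b)_i>0$. The same holds if $\hat n_a=1$, since then $e_i=\hat\pi_a$. So $\hat U$ is stationary, and $S\hat U$ is strictly positive off the support of $\hat U$.

*Curvature.* The quantity $D(\hat Z)$ is the total within-cell sum of squares of the columns of $M$. Therefore $\|Md\|^2\le D(\hat Z)\|d\|^2$ for every $d\perp\mathbf 1$ supported on one cell, and (5) gives $|d|_\lambda^2\le5\nu\|d\|^2$. By Lemma 4,
$$2\langle S,\Delta\Delta^T\rangle\ge-\frac{40\nu}{m}\|J\Delta\|^2\ge-\frac\beta3\|J\Delta\|^2$$
whenever $\beta\ge120\nu/m=120C_0\kappa\Theta^2/s$.

Let $\mathcal H$ be the quadratic form (3) on its $(n-1)$-dimensional space of admissible directions. We have shown $\mathcal H\succeq\frac23\beta J^TJ\succ0$. In particular, $\hat U$ is a stable fixed point.

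*Primal loop.* Let $\alpha$ be the step size and put $\lambda'=\lambda+\lambda_0$. The gradient step at $(\hat U,\hat y)$ produces $(1+2\alpha\lambda')\hat U-2\alpha S\hat U$. For small $\alpha$, this is positive on the support of $\hat U$ and negative elsewhere. Near $(\hat U,\hat y)$, the projection onto $\Omega$ therefore restricts to that support and normalizes.

The resulting map is smooth, and its derivative along admissible directions is $I-\alpha(1+2\alpha\lambda')^{-1}\mathcal H$. For small $\alpha$ it is a local contraction, uniformly for $y$ near $\hat y$. Its fixed point $U(y)$ is smooth in $y$, with derivative $-\mathcal H^{-1}J^T$ at $\hat y$.

*Dual loop.* The dual map $\Psi(y)=y+\beta g(U(y))$ has the symmetric derivative $I-\beta J\mathcal H^{-1}J^T$ at $\hat y$. This matrix has $n-1$ eigenvalues in $[-\frac12,1)$ and one eigenvalue equal to $1$. Varying $\lambda$ slightly in Lemma 4 moves $\hat y$ along a line segment of fixed points of $\Psi$, whose direction must be that last eigenvector.

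Consequently, near $\hat y$ the map $\Psi$ contracts the distance to this segment by a fixed factor, and $\|\Psi(y)-y\|$ is at most twice that distance. The steps are geometrically summable. Hence $y_t$ stays near $\hat y$ and converges linearly to a point of the segment, and $U_t=U(y_{t-1})\to\hat U$ linearly. $\blacksquare$

### A.6 Proof of Theorem 4

Rescale so that $\Theta=1$. In this subsection, $C$ may depend on $\epsilon$ and $R$ but not on $b$. We take $b$ large first, and then $N\ge b$ large in terms of $b$, so that Assumption A holds and $\gamma\le n$. By (5) and Lemma 6,
$$\nu\le Cn/s,\qquad \|H\|\le Cn,\qquad \|y^*\|\le C\sqrt n .$$
Consider an outer iteration whose input $y=y_{t-1}$ satisfies
$$\|y-y^*\|^2\le\|y^*\|^2+n. \tag{9}$$
This holds for $y_0=0$, and it implies $\|y\|\le C\sqrt n$.

*Step 1: the primal phase terminates.* The removed column has squared norm at most $K/r$, so the other columns are not enlarged. Hence $Z'-Z$ is a difference of two positive semidefinite matrices of trace $K/r$, and $\|Z'-Z\|\le K/r$. Every old column has $u_j^TSu_j=0$. By (2), recycling lowers $\mathcal L_\beta$ by at least
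$$\frac{\gamma K}{r}-\frac{\beta nK^2}{2r^2}=\frac{\beta nK^2}{2r^2}.$$
The range of $\mathcal L_\beta(\cdot,y)$ over $\Omega$ has length at most $C\beta n$, so there are at most $Cr^2$ recyclings. The final point $U=U_t$ is stationary, and all its candidates satisfy $v^TSv\ge-\gamma\|v\|^2$.

*Step 2: the residual is small.* There are $t_1,t_2\ge0$ such that $Z^\flat=t_1I+t_2\mathbf 1\mathbf 1^T$ has trace $K$ and unit row sums. The candidates $e_i$ and $\mathbf 1$ give
$$-\gamma K\le\langle S,Z^\flat\rangle=\langle S,Z^\flat-Z\rangle=\langle H,Z-Z^\flat\rangle-\langle y+bg,g\rangle .$$
Thus $b\|g\|^2\le Cn+C\sqrt n\|g\|$. It follows that
$$\|g\|^2\le Cn/b,\qquad |\pi_k^Tg|\le Cb^{-1/2},\qquad \|y^+\|\le C\sqrt{bn}. \tag{10}$$
Averaging the inequalities $S_{ii}\ge-\gamma$ gives $\lambda\ge-\gamma-\nu-C\sqrt b$. For large $N$, this is at least $-c_1m$.

*Step 3: $\Gamma\le Cb^{-1/16}$.* Suppose first that $\lambda\ge nb^{-1/4}$. Since $H+\nu I\succeq0$ and $\|Q(H+\nu I)Q\|\le2\nu$,
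$$\|QH\|\le\nu+\sqrt{2\nu\|H+\nu I\|}\le Cn/\sqrt s .$$
Also $\langle Qy^+,g\rangle=\langle Qy,g\rangle+b\|Qg\|^2\ge-Cn/\sqrt b$. As $s\ge b$, Lemma 1(b) gives $\delta\le Cb^{-1/4}$. The claim follows from (6) and (10).

Suppose now that $\lambda<nb^{-1/4}$. Take a normalized column $u$ with $|\mathcal C|\ge2$, and let $d,f,v$ be as in Algorithm 1. The vector $Su$ vanishes on the support of $u$, and we have $f\perp\mathbf 1$, $\|f\|^2\le n$ and $\|v\|\le2$. The test on $v$ therefore gives
$$f^THf\le\lambda\|f\|^2+4\gamma n\sqrt r\le2n^2b^{-1/4}$$
for large $r$.

Let $h=d^THd$. On the space of vectors supported on $\mathcal C$ and orthogonal to $\mathbf 1$, the compression of $H+\nu I$ is positive semidefinite, with top eigenvector $d$. Since $\langle f,d\rangle=\|d\|_1/2$,
$$(h+\nu)\|d\|_1^2/4\le f^THf+\nu n .$$
By (5), $h-\nu\le2R^2\|d\|_1^2$. Multiplying by $h+\nu\ge0$ yields $h^2\le\nu^2+8R^2(f^THf+\nu n)$. Hence $h+\nu\le Cnb^{-1/8}$.

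Put $\mathcal C_k=\mathcal C\cap G_k$, and suppose that $\mathcal C_k$ and $\mathcal C_l$ are nonempty for some $k\ne l$. Applying (5) to $\mathbf 1_{\mathcal C_k}/|\mathcal C_k|-\mathbf 1_{\mathcal C_l}/|\mathcal C_l|$ gives
$$\tfrac12\le(h+\nu)\big(|\mathcal C_k|^{-1}+|\mathcal C_l|^{-1}\big).$$
So all but $Cnb^{-1/8}$ points of $\mathcal C$ lie in one cluster $G_k$. This is also true when $|\mathcal C|=1$. By Cauchy–Schwarz and the definition of $\mathcal C$,
$$\sum_{i\notin G_k}u_i\le C\sqrt n\,b^{-1/16}+\sqrt n\,r^{-1/4}\le C\sqrt n\,b^{-1/16}.$$
Since $\mathbf 1^Tu\le\sqrt n$, the entries of $uu^T$ outside the diagonal blocks sum to at most $Cnb^{-1/16}$. Summing over columns with weights $\|u_j\|^2$ and using (6) proves the claim.

*Step 4: the multipliers.* For large $b$, Steps 2 and 3 verify the hypotheses of Proposition 2, with $y^+=y_t$. We now argue as in the convex theory of Rockafellar (1976). Substituting $y_{t-1}=y_t-bg_t$ and using (8),
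$$\|y_t-y^*\|^2+2b\theta\,\mathcal E_t+b^2\|g_t\|^2\le\|y_{t-1}-y^*\|^2+2bF .$$
If $T\le e^{(1-\epsilon)s^2/2}$, then $2bFT\le2bn\,e^{-\eta s^2/2}\le n$. If $F=0$, this holds for every $T$. By induction, (9) holds throughout, and summation gives
$$\sum_{t\le T}(\mathcal E_t+\|g_t\|^2)\le Cn/b .$$

It remains to convert this into a bound on $Z_t-Z^*$. First,
$$\|Z-Z^*ZZ^*\|_F\le2\|QZ\|_F\le2\sqrt{K\delta}.$$
Second, in the orthonormal basis $(\sqrt{n_k}\,\pi_k)_k$, the matrix $Z^*ZZ^*-Z^*$ has entries $Z_{[kl]}/\sqrt{n_kn_l}-\mathbb 1\{k=l\}$. Their absolute values sum to at most $2\Gamma+\sum_k|\pi_k^Tg|$. Since $\Gamma\le1$, (6) gives
$$\|Z_t-Z^*\|_F^2\le C(\mathcal E_t+\|g_t\|^2)/n .$$
The sum over $t\le T$ is therefore at most $C/b\le1$. $\blacksquare$

### A.7 Proof of lemmas

**Proof of Lemma 1.** (a) By (1), $\pi_k^TSq_j\ge0$ and $q_j^TSq_j=0$. Hence $\pi_k^TS\pi_k\ge x^TSx$ for $x=q_j-\pi_k$. Since $x\perp\mathbf 1$, the multiplier $y^+$ cancels and $x^TSx=\lambda\|x\|^2-x^THx$. Apply (5), and sum over $k$ using $Z^*=\sum_kn_k\pi_k\pi_k^T$.

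(b) Both $SU$ and $Z^*U$ are nonnegative, and $\langle SU,U\rangle=0$. Therefore
$$0\ge\langle SU,QU\rangle=\operatorname{tr}(QSZ)=\lambda\delta-\operatorname{tr}(QHZ)+\tfrac12\langle Qy^+,g\rangle .$$

(c) For each $k$, draw $j$ with probability proportional to $w_ja_{jk}$. The normalizing constant is $n_k(1+\pi_k^Tg)\ge n_k/2$. Consider
$$Y_1=1-a_{jk},\qquad Y_2=\sum_la_{jl}\Theta_{kl}^2,\qquad Y_3=\|q_j-\pi_k\|^2 .$$
Then $\mathbb EY_1\le2\Gamma$ and $\sum_kn_k\mathbb EY_2\le4D$. Decomposing $q_j=Qq_j+\sum_la_{jl}\pi_l$ gives
$$\sum_{j,k}w_ja_{jk}\|q_j-\pi_k\|^2=\delta+\sum_{j,k}\frac{w_ja_{jk}(1-a_{jk})}{n_k}=\delta+\Gamma ,$$
so $\sum_kn_k\mathbb EY_3\le2(\delta+\Gamma)$.

By Markov's inequality, for each $k$ there is a $j$ at which all three variables are at most four times their means. By Cauchy–Schwarz, $\|Mq_j-\mu_k\|^2\le Y_1Y_2$. Substituting these choices into (a) proves (c). $\blacksquare$

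**Proof of Lemma 2.** The formula for $S^\circ$ follows by expanding $H_{ii'}$ with $e_i=\pi_k+Qe_i$ and $e_{i'}=\pi_l+Qe_{i'}$.

Let $x=Qx$ be a unit vector. Cauchy–Schwarz for the form $H+\nu I$ gives
$$\big(x^TH(\pi_l-\pi_k)\big)^2=\big(x^T(H+\nu I)(\pi_l-\pi_k)\big)^2\le2\nu\cdot2\tau_{kl},$$
where $\tau_{kl}=\Theta_{kl}^2+\nu(n_k^{-1}+n_l^{-1})$. This is the bound on $\xi$.

Now let $U$ be feasible. Since $\langle S^\circ,Z^*\rangle=0$,
$$\operatorname{gap}=\langle S^\circ,Z\rangle=\tfrac12\sum_{k\ne l}h_{kl}Z_{[kl]}-2W-\langle QHQ,Z\rangle\ge\tfrac12D-\nu\Gamma-2|W|-\nu\delta ,$$
and $\Gamma=\delta$.

Next, $\operatorname{tr}(QHZ^*Z)=\sum_{i,l}z_{il}(QH\pi_l)_i$. This equals $W$, because $\sum_lz_{il}=1$ and $QH\pi_k$ sums to zero on $G_k$. Adding $\operatorname{tr}(QHQZ)\le\nu\delta$ gives the second bound.

For the last bound we may assume $\nu>0$, since otherwise $\xi=0$. As $z_{il}\le1$,
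$$W^2\le\Big(\sum_{k\ne l}\tau_{kl}Z_{[kl]}\Big)\Big(\sum_{k\ne l}\sum_{i\in G_k}\frac{\xi_{il}^2}{\tau_{kl}}\Big)\le(2D+2\nu\Gamma)\cdot4\nu K^2.\qquad\blacksquare$$

**Proof of Lemma 3.** *Step 1: curvature within a column.* Let $d\perp\mathbf 1$ be supported within the support of $u_j$. In (3), take
$$\Delta=de_j^T-tU,\qquad t=\langle d,u_j\rangle/K .$$
By (1), $\langle S,\Delta\Delta^T\rangle=d^TSd$. Also
$$(\Delta U^T+U\Delta^T)\mathbf 1=\sqrt{w_j}\,d-2t\mathbf 1 .$$
This vector has squared norm at most $2n\|d\|^2$, because $w_j\le n$, $\|u_j\|\le1$ and $K\ge2$. Hence $d^THd\le(\lambda+\beta n)\|d\|^2$, which is (4). By (5),
$$\|Md\|^2\le2\Lambda\|d\|^2,\qquad\Lambda:=\lambda+\beta n+\nu . \tag{11}$$
Some column has two nonzero entries, since otherwise $Z=I$ and $K=n$. Hence $\Lambda\ge0$, and Lemma 1 applies with $\bar\nu=2\nu+\beta n$.

*Step 2: each cluster has a nearby column.* For $a_{jk}>0$, let $q_j^k$ be $q_j$ conditioned on $G_k$, and put
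$$\psi_{jk}=\|q_j-q_j^k\|^2+\|q_j^k-\pi_k\|^2 .$$
Minima of $\psi_{jk}$ are taken over such $j$. Since $Mq_j^k=\mu_k$, Lemma 1(a) and (11) with $d=q_j-q_j^k$ give
$$\operatorname{gap}=-\langle S,Z^*\rangle\le4(\Lambda+\bar\nu)\sum_kn_k\min_j\psi_{jk}. \tag{12}$$
We claim that the last sum is at most $16\rho\delta$.

First, $\sum_{j,k}w_ja_{jk}^2\|q_j^k-\pi_k\|^2=\sum_j\|Qu_j\|^2=\delta$. Second, the entry of $\sqrt{w_j}\,a_{jk}(q_j^k-q_j)$ at $i\in G_l$ is $U_{ij}(\mathbb 1\{k=l\}-a_{jk})$. Therefore
$$\sum_{j,k}w_ja_{jk}^2\|q_j-q_j^k\|^2\le2\sum_{j,l}(1-a_{jl})^2\Big(\|(Qu_j)_{G_l}\|^2+\frac{w_ja_{jl}^2}{n_l}\Big)\le2\delta+\frac\Gamma2 .$$
Since $\sum_jw_ja_{jk}^2=Z_{[kk]}$ and $\Gamma=\delta$, we obtain
$$\sum_kZ_{[kk]}\min_j\psi_{jk}\le4\delta. \tag{13}$$
Cauchy–Schwarz for $Z$ gives $Z_{[kk]}\ge n_k^2/n\ge n_k/(2\kappa)$. So the sum in (12) is at most $8\kappa\delta$.

For the bound in terms of $r$, note that the clusters with $Z_{[kk]}\ge n_k/2$ contribute at most $8\delta$, by (13). There are at most $2\Gamma=2\delta$ other clusters. For each of them, choose $j$ with $w_ja_{jk}\ge n_k/r$. The entries of $w_jq_j$ are at most $1$, so the probability vectors $q_j$, $q_j^k$ and $\pi_k$ have entries at most $r/n_k$. Thus $n_k\psi_{jk}\le4r$, and the total is at most $8\delta+8r\delta$. This proves the claim.

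*Step 3: eliminating $\lambda$.* Lemmas 1(b) and 2 give $\lambda\delta\le\nu\delta+|W|$. Combining this with (12), $\delta\le K$ and Lemma 2,
$$\tfrac12D-2\nu K-2|W|\le\operatorname{gap}\le C\rho\big(|W|+K(\nu+\beta n)\big).$$
Hence $x=D+\nu K$ satisfies $x\le C\rho\big(\sqrt{\nu_1x}+K(\nu+\beta n)\big)$. It follows that
$$x\le C\big(\rho^2\nu_1+\rho K(\nu+\beta n)\big).$$
Substituting back gives the same bound for $\operatorname{gap}$. $\blacksquare$

**Proof of Lemma 4.** We have $\hat y^T\hat\pi_b=|\hat\pi_b|_\lambda^2$. Hence
$$2(S\hat\pi_b)_i=-2\big((H-\lambda I)\hat\pi_b\big)_i+|\hat\pi_b|_\lambda^2+\hat y_i ,$$
which is the first formula. In particular, $S\hat\pi_a$ vanishes on $\hat G_a$. So subtracting $(\mathbf 1^Td_a)\hat\pi_a$ from $d_a$ leaves $d_a^TSd_a$ unchanged. The difference is orthogonal to $\mathbf 1$, which gives the second formula.

Finally, $J\Delta=\sum_a\sqrt{\hat n_a}\,(I+\hat n_a\hat\pi_a\hat\pi_a^T)d_a$, and the summands have disjoint supports. $\blacksquare$

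**Proof of Lemma 5.** For a partition, (7) holds with equality. The number of points outside the most frequent true cluster of their cell is
$$\sum_jw_j\big(1-\max_ka_{jk}\big)\le\sum_jw_j\Big(1-\sum_ka_{jk}^2\Big)=\sum_{k\ne l}\hat Z_{[kl]}\le n\Gamma(\hat Z).$$
If this is below $m/2\le\min_kn_k$, then every true cluster is the most frequent one in some cell. This matches cells to clusters bijectively.

Let $V$ hold the top $K$ eigenvectors of $Z$. Then $VV^T$ is a nearest rank-$K$ projector to $Z$, so $\|VV^T-Z^*\|_F\le2\|Z-Z^*\|_F$. The $K$-means cost of a partition on the rows of $V$ is $\frac12\|\hat Z-VV^T\|_F^2$. A constant-factor solver therefore returns $\hat Z$ with $\|\hat Z-VV^T\|_F\le C\|Z^*-VV^T\|_F$. The triangle inequality finishes the proof. $\blacksquare$

**Proof of Lemma 6.** *Step 1: operator norms.* Evaluating $s_{kl}$ at a closest pair of means gives
$$s^2\le\frac{\Theta^4}{4\sigma^2(\Theta^2+4\sigma^2p/n)} .$$
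Since $s\ge1$ and $n_k^{-1}+n_l^{-1}\le2\kappa/n$, it follows that
$$\sigma^2(n+\sqrt{np})\le\frac{n\Theta^2}{s},\qquad \frac{\Theta_{kl}^2}{\Theta^2}\le\frac{\kappa s_{kl}^2}{s^2}\le s_{kl}^2 . \tag{14}$$

A $q\times n$ standard Gaussian matrix $G$ satisfies $\|G^TG-qI\|\le C(n+\sqrt{nq})$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1). Let $E=X-M$, and let $\Pi$ project onto the span of the means, which has dimension at most $K$. Apply the bound to $E/\sigma$ and to $\Pi E/\sigma$. Since
$$d^THd-\|Md\|^2=2\langle Md,\Pi Ed\rangle+d^T(E^TE-p\sigma^2I)d,$$
we obtain, with probability at least $1-4e^{-n}$,
$$\big|d^THd-\|Md\|^2\big|\le t\|Md\|^2+\frac{\nu}{2t}\|d\|^2\qquad\text{for all }d\text{ and all }0<t\le\tfrac12 .$$
Taking $t=\frac12$ gives (5). Taking $t=\eta/2$ and $d=\pi_k-\pi_l$ shows that the event
$$\mathcal A=\big\{|h_{kl}-\Theta_{kl}^2|\le\eta\,\Theta_{kl}^2\text{ for all }k\ne l\big\}$$
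also holds. This event depends only on the cluster averages, because
$$h_{kl}=\|\bar X_k-\bar X_l\|^2-p\sigma^2(n_k^{-1}+n_l^{-1}).$$

*Step 2: margins.* For $i\in G_k$ and $l\ne k$, define
$$x_{il}=1-\frac{2\xi_{il}}{h_{kl}},\qquad\varphi(x)=(x^2+2)\,\mathbb 1\{|x-1|>1-\eta\},\qquad\Phi_i=\sum_{l\ne k}h_{kl}\,\varphi(x_{il}).$$
The residual $X_i-\bar X_k$ is independent of the cluster averages. Conditionally on these averages, and on $\mathcal A$, the variable $x_{il}$ is Gaussian with mean $1$ and variance at most
$$\frac{4\sigma^2\big(h_{kl}+p\sigma^2(n_k^{-1}+n_l^{-1})\big)}{h_{kl}^2}\le\frac1{(1-\eta)^2s_{kl}^2}.$$
Gaussian tails bound the conditional mean of $\varphi(x_{il})^2$ by $C_\eta e^{-(1-5\eta)s_{kl}^2/2}$, where $C_\eta$ depends only on $\eta$. By (14), $h_{kl}\le2s_{kl}^2\Theta^2$. Since $K\le s\le s_{kl}$, the polynomial factors are absorbed for large $s$, and
$$\mathbb E\big[\|\Phi\|^2\,\mathbb 1_{\mathcal A}\big]\le n\Theta^4e^{-(1-7\eta)s^2/2}.$$
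By Markov's inequality, the probability that $\mathcal A$ holds while $\|\Phi\|^2>n\Theta^4\omega$ is at most $e^{-\eta s^2}$. Let $\mathcal G$ be the event of Step 1 intersected with $\{\|\Phi\|^2\le n\Theta^4\omega\}$.

On $\mathcal G$, every nonzero $\Phi_i$ is at least $\Theta^2$. Hence $\mathbf 1^T\Phi\le\|\Phi\|^2/\Theta^2\le n\Theta^2\omega$. If $(1-\epsilon)s^2\ge2\log n$, then $n\omega<1$, which forces $\Phi=0$.

*Step 3: the certificate.* By Lemma 2, $S^\circ=B-B'-QHQ$. Here $B$ and $B'$ vanish on the diagonal blocks, and for $i\in G_k$, $i'\in G_l$, $k\ne l$,
$$B_{ii'}=\tfrac12h_{kl}\,x_{il}\,x_{i'k},\qquad B'_{ii'}=2\xi_{il}\,\xi_{i'k}/h_{kl}.$$
Each vector $(\xi_{il})_{i\in G_k}$ sums to zero, so $B'=QB'Q$. By Lemma 2, each block of $B'$ has norm at most $10\nu$. Therefore
$$\langle B'+QHQ,Z\rangle\le11K\nu\delta .$$

For all real $x$ and $x'$ we have
$$xx'\ge\eta^2-\varphi(x)-\varphi(x').$$
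This is clear when both lie in $[\eta,2-\eta]$. If only $x'$ does, use $xx'\ge-2|x|\ge-x^2-1$. If neither does, use $xx'\ge-(x^2+x'^2)/2$. Since $Z\ge0$ entrywise, it follows that
$$\langle B,Z\rangle\ge\tfrac12\eta^2D-\Phi^TZ\mathbf 1 .$$

Now set
$$\lambda^*=\eta^2m\Theta^2/8,\qquad y^*=y^\circ+\Phi-\lambda^*\sum_k\pi_k .$$
Then
$$\langle S^*,Z\rangle=\langle S^\circ,Z\rangle+\Phi^TZ\mathbf 1+\lambda^*(\delta-\Gamma).$$
At $Z=Z^*$ this gives $F=\mathbf 1^T\Phi$. In general, (6) gives $\lambda^*\Gamma\le\eta^2D/4$, and Assumption A gives $11K\nu\le\lambda^*/2$. Thus
$$\langle S^*,Z\rangle\ge\tfrac14\eta^2D+\tfrac12\lambda^*\delta\ge2\theta\,\mathcal E .$$
Finally, $\|\Phi\|\le\sqrt n\,\Theta^2$ and $\lambda^*/n_k\le\Theta^2$, so $\|y^*-y^\circ\|\le2\sqrt n\,\Theta^2$. $\blacksquare$

## B Discussion

Three limitations remain. First, for the unmodified algorithm we characterize the possible limits, assuming that the primal steps return second-order points. We do not prove that the residual tends to zero from a random start, and Section 5 shows that it need not from an arbitrary one.

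Second, Assumption A requires $\kappa\lesssim s^{1/5}$, whereas the SDP optimum is known to be optimal for $\kappa=o(s^2)$ when the separations are comparable. We do not know the right range for stable fixed points.

Third, Theorem 4 uses a large constant rank and counts outer iterations and recyclings, not gradient steps. A bound on the total running time at the practical choice $r=2K$ remains open.
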